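# A short proof of the convergence of Pytlak's conjugate gradient algorithm with bounded step sizes

Claude

*Autonomous unpublished manuscript*

Pytlak (1994) introduced a Polak–Ribière version of the Wolfe–Lemaréchal algorithm. He proved that, if the gradient is Lipschitz continuous and the step sizes are bounded and satisfy Wolfe-type conditions, then in every infinite run either the function values tend to $-\infty$ or the gradients tend to zero. We give a short direct proof under the same assumptions. One scalar product bounds each gradient by the lengths of two consecutive search directions, and the theorem follows by summation. The argument also shows that the gradients are square summable when the function values are bounded below.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f\in C^1$. A conjugate gradient algorithm for (1.1) takes steps $x_{k+1}=x_k+\alpha_kd_k$, in which $d_k$ is a combination of the gradient $g_k=\nabla f(x_k)$ and the preceding direction.

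Let $Nr\{a,b\}$ denote the shortest vector of the segment joining $a$ and $b$. Pytlak (1994) studied the directions

$$d_k=-Nr\{g_k,-\beta_kd_{k-1}\}. \tag{1.2}$$

The choice $\beta_k=1$ is the rule of Wolfe (1975) and Lemaréchal (1975). Pytlak's counterpart of the Polak–Ribière formula is

$$\beta_k=\frac{\|g_k\|^2}{|\langle g_k-g_{k-1},g_k\rangle|}. \tag{1.3}$$

His main result (Theorem 3 of his paper) concerns (1.2)–(1.3) with the inexact line search recalled in Section 2. It says that if $\nabla f$ is Lipschitz continuous with constant $L$, and $\alpha_k\le M$ for all $k$, then $f(x_k)\to-\infty$ or $\|g_k\|\to0$.

The difficulty is to pass from $d_k\to0$ to $g_k\to0$, since a segment can come close to the origin while both its ends stay far away. The original proof has four stages. Lemma 2 there gives $d_k\to0$. Theorem 1 distinguishes three positions of $d_k$ on the segment and follows two angles along subsequences. Lemma 3(ii) removes the angle hypothesis of that theorem, and Theorem 3 verifies the remaining hypotheses. The first three stages all argue by contradiction.

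The scheme is also known as the method of shortest residuals; for quadratic functions see Hestenes (1980) and Ek and Forsgren (2021). The closest later work is that of Dai and Yuan (1999). They prove global convergence of their formulation of the method under the strong Wolfe conditions, and under the Wolfe conditions with bounded step sizes. They also show by an example that, in the second case, convergence can fail without the bound. Further accounts are Pytlak and Tarnawski (2007) and Pytlak (2009). These three works are cited from memory, as their texts were not at hand, so our step-by-step comparison is with the 1994 paper only.

We replace the limiting arguments by an inequality which, under the assumptions of the theorem, holds at every iteration:

$$\|g_k\|\le C\,\bigl(2\|d_k\|+\|d_{k-1}\|\bigr),\qquad C=\max\{1,LM\}. \tag{1.4}$$

The resulting proof has no subsequences, no case distinctions and no argument by contradiction. It never computes the minimizer in (1.2), and it quotes nothing beyond the Cauchy–Schwarz inequality.

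Several ingredients are known. The descent property (2.3) and the bound (3.5) below are Pytlak's (1.13) and (4.3), and (3.7) is a quantitative form of his (2.30). The lower bound on the step size is the classical argument of Wolfe (1969) and Zoutendijk (1970). Testing a combination of vectors against one fixed vector, as in Lemma 1, is the usual way to prove a reverse triangle inequality (Diaz and Metcalf (1966)). Bounds on the gradient by two consecutive steps are familiar for inertial methods (Ochs *et al.* (2014)). Our contribution is the derivation of (1.4) for the rule (1.2)–(1.3).

Section 2 states the algorithm and the properties which hold for any choice of $\beta_k$. Section 3 proves the main theorem. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm.

## 2. The general algorithm

ALGORITHM (Pytlak (1994)) Parameters: $0<\mu<\eta<1$ and a rule for $\beta_k$. Data: $x_0$.

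1. Put $k=0$ and $d_0=-g_0$.
2. If $d_k=0$, stop. Otherwise choose $\alpha_k>0$ so that the point $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_k)-f(x_{k+1})\ge\mu\alpha_k\|d_k\|^2, \tag{2.1}$$

$$\langle g_{k+1},d_k\rangle\ge-\eta\|d_k\|^2. \tag{2.2}$$

3. Increase $k$ by one, compute $d_k$ from (1.2) and return to Step 2.

As in the original paper, the convergence statements refer to infinite runs. Thus every $\beta_k$ is defined and every $d_k$ is non-zero. Breakdowns are discussed in Remark 1.

For $k\ge1$, the direction $d_k$ is the shortest vector of the segment $S_k$ with ends $-g_k$ and $\beta_kd_{k-1}$. Moving from $d_k$ towards $-g_k$ cannot reduce the norm, so $\langle d_k,-g_k-d_k\rangle\ge0$, that is,

$$\langle g_k,d_k\rangle\le-\|d_k\|^2. \tag{2.3}$$

This also holds for $k=0$, and it shows that $g_k\ne0$. Subtracting (2.3) from (2.2) and using the Cauchy–Schwarz inequality, we get

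$$(1-\eta)\|d_k\|\le\|g_{k+1}-g_k\|. \tag{2.4}$$

For $k\ge1$ put

$$c_k=\frac{\langle g_k,d_{k-1}\rangle}{\|g_k\|\,\|d_{k-1}\|}\in[-1,1].$$

The following lemma contains all the geometry that we need.

LEMMA 1 For every $k\ge1$,

$$(1-c_k)\min\{\|g_k\|,\ \beta_k\|d_{k-1}\|\}\le2\|d_k\|. \tag{2.5}$$

*Proof.* Let $w=d_{k-1}/\|d_{k-1}\|-g_k/\|g_k\|$. At the two ends of $S_k$ we have

$$\langle -g_k,w\rangle=(1-c_k)\|g_k\|,\qquad \langle\beta_kd_{k-1},w\rangle=(1-c_k)\beta_k\|d_{k-1}\|.$$

Since $d_k\in S_k$, the smaller of these numbers is at most $\langle d_k,w\rangle$. This is at most $2\|d_k\|$, because $\|w\|\le2$. □

The main theorem needs only (2.1)–(2.5), and the reader may go directly to Section 3. We note in passing that Lemma 1 also gives Pytlak's result for general $\beta_k$ (his Theorem 1). He prints condition (2.6) below with lower limits over all $k$, but applies it along the convergent subsequence (see his (2.22)–(2.23)). We state and prove the subsequence form.

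THEOREM 1 Let $f\in C^1$, and let the iterates of the Algorithm converge to $\bar x$ along an infinite set $K$ of indices. Suppose that, for some $\nu_1>0$,

$$\liminf_{k\in K}\beta_k\|d_{k-1}\|\ge\nu_1\liminf_{k\in K}\|g_k\|, \tag{2.6}$$

and that, for some $\nu_2\in(0,1)$, we have $c_k\le\nu_2$ whenever $d_k$ is not an end of $S_k$. Then $\nabla f(\bar x)=0$.

*Proof.* The minimum in (2.5) is at most $2\|d_k\|/(1-\nu_2)$. This is clear if $d_k$ is an end of $S_k$, and follows from Lemma 1 otherwise. If $\nabla f(\bar x)\ne0$, then (2.6) gives an $\varepsilon>0$ such that $\|d_k\|\ge\varepsilon$ for all large $k\in K$. The values $f(x_k)$ decrease to $f(\bar x)$, so (2.1) gives, along $K$,

$$\|x_{k+1}-x_k\|\le\frac{f(x_k)-f(x_{k+1})}{\mu\varepsilon}\to0.$$

Hence $g_k$ and $g_{k+1}$ both tend to $\nabla f(\bar x)$ along $K$, which contradicts (2.4). □

## 3. Global convergence of the Polak–Ribière version

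We now assume that, for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{3.1}$$

Conclusion (3.2) of the next theorem is Theorem 3 of Pytlak (1994). The bound (3.3) is a by-product of the proof.

THEOREM 2 Let $f$ satisfy (3.1), and consider an infinite run of the Algorithm in which

(i) $\beta_k$ is given by (1.3) for all $k\ge1$,

(ii) $\alpha_k\le M<\infty$ for all $k$.

Then

$$\lim_{k\to\infty}f(x_k)=-\infty\qquad\text{or}\qquad\lim_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

Moreover, with $C=\max\{1,LM\}$, for every $N\ge1$,

$$\sum_{k=0}^{N-1}\|g_k\|^2\le\frac{9C^2L}{\mu(1-\eta)}\bigl(f(x_0)-f(x_N)\bigr). \tag{3.3}$$

*Proof.* Let $k\ge1$. By (3.1) and (ii),

$$\|g_k-g_{k-1}\|\le C\|d_{k-1}\|, \tag{3.4}$$

so (1.3) and the Cauchy–Schwarz inequality give

$$\|g_k\|\le\beta_k\|g_k-g_{k-1}\|\le C\beta_k\|d_{k-1}\|. \tag{3.5}$$

As $C\ge1$, the minimum in Lemma 1 is at least $\|g_k\|/C$. Therefore

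$$(1-c_k)\|g_k\|\le2C\|d_k\|. \tag{3.6}$$

Since $\langle g_{k-1},d_{k-1}\rangle\le0$ by (2.3), inequality (3.4) also gives

$$c_k\|g_k\|\le\frac{\langle g_k-g_{k-1},d_{k-1}\rangle}{\|d_{k-1}\|}\le C\|d_{k-1}\|. \tag{3.7}$$

Adding (3.6) and (3.7), we obtain

$$\|g_k\|\le C\bigl(2\|d_k\|+\|d_{k-1}\|\bigr). \tag{3.8}$$

Next, (2.4) and (3.1) show that $\alpha_k\ge(1-\eta)/L$ for all $k\ge0$. Summing (2.1), we get

$$\sum_{k=0}^{N-1}\|d_k\|^2\le\frac{L}{\mu(1-\eta)}\bigl(f(x_0)-f(x_N)\bigr). \tag{3.9}$$

The decreasing sequence $f(x_k)$ tends to $-\infty$ unless it is bounded below. If it is bounded below, then $d_k\to0$ by (3.9), and $g_k\to0$ by (3.8). This proves (3.2).

For (3.3), put $d_{-1}=0$, so that (3.8) holds for $k=0$ too. Then $\|g_k\|^2\le3C^2(2\|d_k\|^2+\|d_{k-1}\|^2)$ for all $k\ge0$. Sum over $k<N$ and apply (3.9). □

In particular, if the assumptions of Theorem 2 hold and $f$ is bounded below, then $\min_{k<N}\|g_k\|=O(N^{-1/2})$.

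We close with three variants of the Algorithm which the same proof covers. In each of them the other assumptions of Theorem 2 remain in force.

REMARK 1 (Breakdowns and restarts) At a non-stationary point the denominator in (1.3) may vanish, or (1.2) may give $d_k=0$. Hypothesis (i) presupposes that the first event does not occur, and Pytlak excludes the second in the discussion after his Theorem 4. One may instead put $d_k=-g_k$ at such iterations, and at any others one wishes. Both (2.3) and (3.8) are trivial for this direction, so Theorem 2 remains true. The test in Step 2 then stops the run only at a stationary point.

REMARK 2 (The Armijo rule) Condition (2.2) was used only to bound $\alpha_k$ from below. Pytlak also considers taking for $\alpha_k$ the largest of $1,\tau,\tau^2,\dots$ which satisfies (2.1), where $\tau\in(0,1)$. By (3.1) and (2.3), for $\alpha>0$,

$$f(x_k)-f(x_k+\alpha d_k)\ge\alpha\bigl(1-\tfrac12L\alpha\bigr)\|d_k\|^2.$$

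Hence $a\le\alpha_k\le1$, where $a=\min\{1,2\tau(1-\mu)/L\}$. Theorem 2 therefore holds for this rule with $M=1$, and with $1/a$ in place of $L/(1-\eta)$ in (3.3).

REMARK 3 (A line in place of the segment) Keep (2.1)–(2.2), but let $d_k=-(1-\lambda)g_k+\lambda\beta_kd_{k-1}$ have least norm over all real $\lambda$. Then (2.3) holds with equality, and for $\lambda\in[0,1]$ nothing changes. For other $\lambda$ the coefficients of $g_k$ and $d_{k-1}$ have the same sign. Taking the scalar product of $d_k$ with $d_{k-1}/\|d_{k-1}\|+g_k/\|g_k\|$ and using (3.5), we find

$$2\|d_k\|\ge(1+c_k)\bigl(|1-\lambda|\,\|g_k\|+|\lambda|\,\beta_k\|d_{k-1}\|\bigr)\ge(1+c_k)\|g_k\|/C.$$

By (2.2), $-c_k\|g_k\|\le\eta\|d_{k-1}\|$. These two inequalities give (3.8), so Theorem 2 holds for this direction as well.
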